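# The Revenue Cost of Disclosing Targeting Information: Shannon Capacity under Independent Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher that privately observes the audience segment of an impression earns the most by disclosing nothing. We ask how much it loses when it must disclose a given, possibly noisy, signal. When valuations are independent across advertisers and segments, the answer is the signal's Shannon capacity. In units of full-disclosure revenue, the worst-case loss lies between $C$ and $C+10$, where $C$ is the capacity in nats. The worst case ranges over all numbers of advertisers, slots and segments, including segments the signal cannot distinguish. The proof constructs an entry-fee auction that, without disclosure, earns the optimal revenue less at most ten times the full-disclosure revenue.

Under the same assumptions, we determine the worst proportional loss of every policy up to universal constants. For policies applied separately to many attributes, revenue dominance at leading order is the Körner–Marton "more capable" order. With arbitrary correlation across segments, dominance is instead Blackwell's order, and the guaranteed revenue share is exactly the policy's Doeblin coefficient.

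**Keywords:** Position Auctions, Information Disclosure, Bundling, Channel Capacity, Mechanism Design

## 1 Introduction

Publishers often know more than advertisers about who will see an ad. Tunuguntla, Mela and Pratt (2026) build a position auction around this advantage: the publisher conceals the realized segment and sells bundles of possible segments. They compare disclosure policies that partition the segments, and conclude that finer disclosure lowers revenue.

A publisher may nevertheless have to share something, such as a cohort label or a noisy version of a user's attributes. Monotonicity gives the sign of the resulting loss but not its size. Nor does it compare two policies when neither refines the other.

This paper asks for the revenue cost of an arbitrary policy $K$. The difficulty is that this cost is a difference between two optimal multidimensional revenues. Both can be arbitrarily large multiples of the full-disclosure revenue $R$, so constant-factor approximations to them say little about their difference. We need an approximation whose error is a constant times $R$.

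We obtain one with a *pass auction*. Each advertiser is offered several passes, and each pass gives access to part of the inventory at prices set by the competition.

We establish five results. The first four assume that valuations are independent across advertisers and segments. First, without disclosure the pass auction is within $10R$ of optimal. Second, the worst-case cost of $K$, in units of $R$, exceeds its capacity by between zero and ten. Third, the worst proportional loss is governed by a ratio of entropies. Fourth, policies applied separately to many attributes are ranked, at leading order, by the more-capable order. Fifth, when correlation across segments is unrestricted, we find the exact revenue guarantee and the exact ranking.

Section 2 reviews related work and Section 3 gives examples. Section 4 presents the model and the auction, Section 5 states the results, and Section 6 concludes. Proofs are in the Web Appendix.

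## 2 Background and Related Literature

### 2.1 Information Disclosure in Ad Auctions

Much of this literature fixes the auction and varies the signal (Levin and Milgrom 2010; Dughmi, Immorlica and Roth 2014). Daskalakis, Papadimitriou and Tzamos (2016) optimize both. They show that the problem is a multi-item auction with additive bidders, that disclosing nothing is optimal, and that signaling followed by Myerson's auction can lose a large factor. Fu et al. (2018) measure the value of concealing a different kind of signal, one correlated with the buyer's value.

We use the position-auction model of Tunuguntla, Mela and Pratt and quantify the loss policy by policy. Our benchmark is the optimal value of their publisher's problem, not the revenue of their particular auction. We use none of their theorems.

### 2.2 Bundling and Entry Fees

Full disclosure corresponds to selling $T$ items separately. With independent values this can lose a factor $\Theta(\log T)$ (Hart and Nisan 2017; Li and Yao 2013). The factor is at most $\ln T+6$ for many bidders (Babaioff et al. 2020), and at most the $T$th harmonic number for one (Giannakopoulos and Hahn 2026). For that single policy, these constants are better than ours.

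Entry fees combined with separate sales give constant-factor approximations (Yao 2015; Cai, Devanur and Weinberg 2016; Daskalakis et al. 2020). For one bidder, Huang (2026) proves $\mathrm{Rev}\le\mathrm{SRev}+\frac{\pi^2}{6}\mathrm{BRev}$, where SRev and BRev are the revenues of separate sales and of the grand bundle. Giannakopoulos and Hahn prove $\mathrm{Rev}\le2.5\max\{\mathrm{SRev},\mathrm{BRev}\}$. Rubinstein (2016) shows that several disjoint bundles can outperform both.

We borrow capped valuations, fees based on interim surplus, and the comparison of types by quantile (Beyhaghi and Weinberg 2019). Our addition is a bound with coefficient one on fee revenue and a universal coefficient on SRev. We know of no earlier bound of this kind, even for one bidder.

### 2.3 Comparison of Channels

Capacity and random coding are due to Shannon (1948), and Kelly (1956) interpreted mutual information as a growth rate of wealth. The two orders on signals that appear here are those of Blackwell (1953) and Körner and Marton (1977). We show that each describes auction revenue, under different assumptions on valuations. Our correlated construction uses the widely separated value scales of Hart and Nisan (2019).

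## 3 Numerical Example and Intuition

### 3.1 Revenue as Entropy

Take one advertiser, one slot and a probability vector $\nu$. Segment $t$ contributes value $\nu_t/Q_t$, truncated at a high level, where the $Q_t$ are independent and uniform on $(0,1)$. Sold alone, it earns $\nu_t$, so $R=1$.

If each contribution is capped at one, their sum has variance at most two and mean
$$\sum_t\nu_t\bigl(1+\ln(1/\nu_t)\bigr)=1+H(\nu).$$
When the entropy is large, a bundle price collects most of this amount. A signal replaces $\nu$ by a posterior, so the capped mean falls by the mutual information.

Suppose segments are vectors of 40 binary attributes and $\nu$ is uniform. The capped mean is 28.7. It falls to 14.0 under a *noise* policy that reports each attribute with error probability 0.1. It falls to 12.1 under a *suppression* policy that withholds each attribute with probability 0.4.

### 3.2 Why One Fee Is Not Enough

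Now take two groups of segments, each with full-disclosure revenue one. The first has $N$ equally weighted segments as above. Its total value is typically of order $\ln N$ but can be arbitrarily close to one. The second has so many segments, relative to their truncation level, that its total is almost a constant $L$.

For large $L$, a single bundle price cannot risk refusal, so it earns only about $L+1$. Two bundles earn $L+\Omega(\ln N)$. The gap is unbounded although $R=2$. Our auction therefore groups inventory by how much revenue a refusal would forfeit.

## 4 Problem Setup and Proposed Mechanism

### 4.1 Model

There are $A$ advertisers, $T$ segments, and $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S\ge\alpha_{S+1}=0$. We absorb segment probabilities and all other click-through factors into the valuations. Thus slot $s$ in segment $t$ contributes $\alpha_sv_{at}$ to advertiser $a$'s expected value.

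The $v_{at}$ are nonnegative and have finite means. They are independent across advertisers and, except in Section 5.5, across segments. We assume neither regularity nor symmetry.

A mechanism maps reports to payments and to a random partial matching of advertisers and slots in each segment. Let $x_{at}(\mathbf v_a)\in[0,1]$ be the interim expected slot effect and $m_a(\mathbf v_a)$ the interim payment. Utility is $u_a=\sum_tv_{at}x_{at}-m_a$. We require Bayesian incentive compatibility (BIC) and Bayesian individual rationality (BIR) for all $\mathbf v_a\in\mathbb R_+^T$.

For $w\in\mathbb R_+^T$, let $\mathrm{Rev}(w)$ be the supremum of revenue when valuations are $w_tv_{at}$. Let $R_t$ be the optimal revenue from segment $t$ alone. Full disclosure earns $R=\sum_tR_t$, and null disclosure earns $\mathrm{Rev}^{\rm null}=\mathrm{Rev}(\mathbf 1)$.

### 4.2 Disclosure Policies

Each segment has an attribute $g(t)$ in a finite set $\Theta$, and many segments may share an attribute. A *policy* is a stochastic matrix $K(\sigma\mid\theta)$ from $\Theta$ to a finite set of signals. The signal is announced before advertisers decide whether to participate, and the mechanism may depend on it. With $K_{\sigma t}=K(\sigma\mid g(t))$, optimal revenue is
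$$\mathrm{Rev}^K=\sum_\sigma\mathrm{Rev}(K_\sigma).$$
We have $R\le\mathrm{Rev}^K\le\mathrm{Rev}^{\rm null}$ (Web Appendix A).

A *market* specifies $A$, the slots, $T$, $g$ and the valuation distributions, with $R>0$. Logarithms are natural. We write $I(\nu;K)$ for the mutual information between an input with law $\nu$ and the signal. The capacity is $C(K)=\max_\nu I(\nu;K)$.

### 4.3 The Pass Auction

**Lots.** Draw an independent index $J$ with $\Pr(J=j)=\alpha_j-\alpha_{j+1}$. Let $\tilde B_{at}$ be the $J$th highest valuation among $a$'s rivals in segment $t$, or zero if there are fewer than $J$ rivals. Let $B_{at}(y)$, $0<y<1$, be its increasing quantile function.

We split $a$'s interim allocation in segment $t$ into *lots* indexed by $y$, with base price $B_{at}(y)$. A lot's surplus, and the monopoly revenue from that surplus, are
$$Y_{at}(y)=\bigl(v_{at}-B_{at}(y)\bigr)_+,\qquad r_{at}(y)=\sup_{z>0}z\Pr\bigl(Y_{at}(y)\ge z\bigr).$$
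Discard lots with $r_{at}(y)=0$. Let $Y_{at}$ and $r_{at}$ be the integrals over $y$. Put $\rho_a=\sum_tr_{at}$ and $\nu_{at}=r_{at}/\rho_a$. Terms of zero weight are omitted throughout.

**Classes.** The *depth* of a lot is
$$D_{at}(y)=\mathbb E\min\{Y_{at}(y)/r_{at}(y),\,1/\nu_{at}\}.$$
Put $\mu_k=2^{k+2}$. The lot's *class* is the least $k\ge0$ with $D_{at}(y)<e^{\mu_k}$. Only finitely many classes occur. Let $Y_{atk}$ and $r_{atk}$ be the integrals over lots of class $k$, and let $\rho_{ak}=\sum_tr_{atk}$.

**Payments.** After signal $\sigma$, set $w=K_\sigma$. Pass $k$ entitles advertiser $a$ to buy any lots of class $k$ at unit prices $w_tB_{at}(y)$. Its fee is
$$\Bigl(\sum_t\mathbb E\min\{w_tY_{atk},\,\zeta/\mu_k\}-2\zeta\Bigr)_+,\qquad\text{where }\zeta=\sum_tw_tr_{atk}.$$
The auction makes the purchases that are best for the reported valuations, buying only lots with $B_{at}(y)<v_{at}$.

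**Slot allocations.** In the realized segment, advertisers are ranked by reported valuation. Each one's slot is then withheld with a probability chosen so that its interim allocation equals the measure of the lots it bought.

**Proposition 1.** *The pass auction is feasible, BIC and BIR. Moreover, $\sum_a\rho_a\le R$.*

*Proof.* See Web Appendix A.

## 5 Theoretical Analysis

### 5.1 Additive Revenue Approximation

Let $I_{ak}$ be the mutual information between $t$ and the signal when $t$ has probability $r_{atk}/\rho_{ak}$.

**Theorem 2.** *Suppose valuations are independent across advertisers and segments. Under any policy $K$, the pass auction earns at least*
$$\mathrm{Rev}^{\rm null}-\sum_{a,k}\rho_{ak}I_{ak}-10R.$$

*Proof.* See Web Appendix B.

The proof has two steps. The first bounds optimal revenue by a sum of capped surpluses. Deeper lots receive tighter caps, because withholding them to reduce information rents is more costly. The second shows that fees collect this sum. A signal moves the logarithm of each cap by a log-likelihood ratio, whose mean is $I_{ak}$.

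With one advertiser, one slot and no signal, the passes are disjoint bundles. Hence for an additive buyer with independent values, some partition into bundles earns at least $\mathrm{Rev}-10\,\mathrm{SRev}$.

### 5.2 The Cost of Disclosure

Define
$$\mathrm{Cost}(K)=\sup_{\text{markets}}\frac{\mathrm{Rev}^{\rm null}-\mathrm{Rev}^K}{R}.$$

**Theorem 3.** *Over markets with valuations independent across advertisers and segments, every policy satisfies*
$$C(K)\le\mathrm{Cost}(K)\le C(K)+10.$$

*Proof.* See Web Appendix B.

Let $K^n$ apply $K$ independently to each of $n$ attributes. Capacity is additive, so $\mathrm{Cost}(K^n)$ is within ten of $nC(K)$ for every $n$. In the worst case, each further nat of disclosure thus costs one full-disclosure revenue asymptotically. The upper bound holds however much undisclosed information the publisher has.

### 5.3 Proportional Loss

Capacity does not determine the share of revenue lost. A policy that reveals everything half the time, and nothing otherwise, can have large capacity while keeping half the revenue. The relevant quantity is
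$$\kappa(K)=\max_\nu\frac{1+H(\theta)}{1+H(\theta\mid\sigma)},\qquad\theta\sim\nu.$$

**Theorem 4.** *Over markets with valuations independent across advertisers and segments, every policy satisfies*
$$\frac{\kappa(K)}{20}\le\sup\frac{\mathrm{Rev}^{\rm null}}{\mathrm{Rev}^K}\le9\,\kappa(K).$$

*Proof.* See Web Appendix B.

For a partition into $D$ blocks, $\kappa=1+\ln D$ whatever the block sizes. For the all-or-nothing policy above, $\kappa\le2$.

### 5.4 Ranking Policies with Many Attributes

For two policies on $\Theta$, let $\Delta=\max_\nu[I(\nu;K')-I(\nu;K)]\ge0$. Policy $K$ is called *more capable* than $K'$ when $\Delta=0$.

**Theorem 5.** *Over markets whose segments are the vectors in $\Theta^n$, with valuations independent across advertisers and segments,*
$$\sup\frac{\mathrm{Rev}^{K^n}-\mathrm{Rev}^{K'^n}}{R}=n\Delta+O(\sqrt n).$$
*The implied constant depends only on the sizes of $\Theta$ and of the signal sets.*

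*Proof.* See Web Appendix B.

Switching from $K$ to $K'$ therefore costs $o(n)R$ in all such markets exactly when $K$ is more capable. In Section 3.1, suppression is more capable than noise, although noise is not a garbling of suppression (Nair 2010). Noise never earns more than $O(\sqrt n)R$ below suppression, and it can earn $\Omega(n)R$ above it.

### 5.5 Correlated Valuations

**Theorem 6.** *Allow each advertiser's valuations to be arbitrarily correlated across segments.*

1. *Let $F(w)=\min_{l\le L}c_l\cdot w$ with $c_l\in\mathbb R_+^\Theta$ not all zero, and let $\varepsilon>0$. Some market with one advertiser and one slot satisfies, for all $w\in\mathbb R_+^\Theta$,*
$$F(w)\le\mathrm{Rev}\bigl((w_{g(t)})_t\bigr)\le F(w)+\varepsilon\|w\|_1.$$
2. *The infimum of $\mathrm{Rev}^K/\mathrm{Rev}^{\rm null}$ over markets is the Doeblin coefficient $\sum_\sigma\min_\theta K(\sigma\mid\theta)$. If this is below one, then $\mathrm{Cost}(K)=\infty$ over these markets.*
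3. *$\mathrm{Rev}^K\ge\mathrm{Rev}^{K'}$ in every market if and only if $K$ is a garbling of $K'$.*

*Proof.* See Web Appendix B.

Correlation can reverse the comparison in Section 5.4. On $n$ attributes, noise guarantees a share $0.2^n$ of revenue and suppression guarantees $0.4^n$.

## 6 Discussion & Conclusion

Under independence, the worst-case cost of a disclosure rule can be found from the rule alone, up to an additive constant. Theorem 6 shows that some restriction on correlation is necessary for this.

Three limitations remain. First, the constant ten is not optimized, and it dominates the bound for weak signals and small segment spaces. Second, the pass auction is incentive compatible and individually rational only in the interim sense. Third, the publisher observes the signal. If advertisers learned about the segment without its knowledge, fees could not adjust, and our argument would not apply.

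# Web Appendix

## Web Appendix A: Proofs from Section 4 and Preliminary Bounds

**Basic properties.** The function $\mathrm{Rev}$ is nonnegative and homogeneous of degree one. It is also superadditive. Given mechanisms for $w$ and $w'$, charge both payments, and in segment $t$ follow the first with probability $w_t/(w_t+w'_t)$ and the second otherwise. Utilities and revenues then add.

It follows that $\mathrm{Rev}$ is nondecreasing, that garbling a signal weakly raises revenue, and that $R\le\mathrm{Rev}^K\le\mathrm{Rev}^{\rm null}$. None of this uses independence across segments.

**Proof of Proposition 1.** Ranking by valuation gives advertiser $a$ an interim allocation of at least $\Pr(\tilde B_{at}<v_{at}\mid v_{at})$. This is the measure of $\{y:B_{at}(y)<v_{at}\}$, so withholding can implement any purchase of such lots. Each advertiser receives its best choice from a fixed menu that allows buying nothing. This gives BIC and BIR.

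The same implementation can sell segment $t$ alone, with no fees and with the monopoly markup added to each lot's base price. Hence $\sum_ar_{at}\le R_t$. ∎

**Tail bounds.** Fix an advertiser and drop its index. Write $v_t=V_t(\xi_t)$, where $V_t$ is nonincreasing and the $\xi_t$ are independent standard exponentials. Then $Q_t=1-e^{-\xi_t}$ is uniform. Since $\Pr(v_t\ge V_t(b))\ge1-e^{-b}$,
$$Y_t(y)\le r_t(y)/Q_t\le r_t(y)(1+1/\xi_t).\tag{1}$$
Let $Y$ be the surplus of one lot, or its integral over any set of lots in one segment, and let $r$ be the corresponding value or integral of $r_t(y)$. By (1), $\Pr(Y>z)\le r/z$. Therefore
$$\mathbb E\min\{Y,c\tau\}\le\mathbb E\min\{Y,\tau\}+r\ln c\qquad(c\ge1,\ \tau>0).\tag{2}$$

**Information density.** For a given law of $t$, let $P$ be the law of the signal and put $\iota=\ln(K_{\sigma t}/P(\sigma))$. Then $\mathbb E\iota$ is the mutual information. Since $z\ln(1/z)\le1/e$, the negative part satisfies
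$$\mathbb E\iota_-\le1/e.\tag{3}$$

**Lemma 7.** *A BIC and BIR mechanism earns at most $R+\sum_aN_a$, where*
$$N_a=\mathbb E\Bigl[\sum_t\int_0^{x_{at}}Y_{at}(y)\,dy-u_a\Bigr].$$

*Proof.* Fix $t$, and let $\chi_a$ indicate that $a$ receives one of the top $J$ slots. Then $x_{at}=\mathbb E[\chi_a\mid\mathbf v_a]$. Write
$$v_{at}=\min\{v_{at},\tilde B_{at}\}+(v_{at}-\tilde B_{at})_+.$$

The first term is at most the $(J+1)$st highest valuation $v_{(J+1)}$, taken to be zero if $J\ge A$. At most $J$ advertisers have $\chi_a=1$. These terms therefore contribute at most $\mathbb E[Jv_{(J+1)}]$ to welfare. This is the Vickrey–Clarke–Groves revenue in segment $t$, which is at most $R_t$.

The variable $\tilde B_{at}$ is independent of $\mathbf v_a$. Among events of conditional probability $x_{at}$, the second term has its largest integral on the lowest quantiles of $\tilde B_{at}$. It thus contributes at most $\mathbb E\int_0^{x_{at}}Y_{at}(y)\,dy$. Revenue is welfare minus utilities. ∎

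The next lemma is the main estimate. It concerns one advertiser.

**Lemma 8.** *Let $b:[0,\Lambda]\to\mathbb R_+^T$ be continuous, piecewise linear and coordinatewise nondecreasing, with $|b(\lambda)|:=\sum_tb_t(\lambda)\le\lambda$. Measurably assign each lot a time $\lambda_{ty}\le\Lambda$ with $b_t(\lambda_{ty})>0$. Put*
$$M_{ty}=\mathbb E\min\Bigl\{Y_t(y),\ r_t(y)\Bigl(1+\frac1{b_t(\lambda_{ty})}\Bigr)\Bigr\},\qquad L_{ty}=\int_0^{\lambda_{ty}}(e^\lambda-1)\frac{db_t(\lambda)}{b_t(\lambda)}.$$
*Then*
$$N\le\sum_t\int\max\{M_{ty},\ r_t(y)(1+L_{ty})\}\,dy.$$

*Proof.* *Step 1: a lower bound on utility.* By BIC, $x_t$ is nondecreasing in $v_t$ and is a subgradient of $u$ in that coordinate. Let $\pi_{ty}=\inf\{z:x_t(z,v_{-t})>y\}\in[0,\infty]$, which depends only on $v_{-t}$. Then
$$u(v)-u(0,v_{-t})=\int_0^1(v_t-\pi_{ty})_+\,dy.\tag{4}$$

Let $\mathbb E_\lambda$ denote expectation conditional on $\xi\ge b(\lambda)$. By memorylessness, this conditioning replaces $\xi$ by $\xi+b(\lambda)$. The event has probability $e^{-|b(\lambda)|}$, so $\mathbb E_\lambda h\le e^\lambda\mathbb Eh$ whenever $h\ge0$.

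Put $U(\lambda)=\mathbb E_\lambda u$. Split the complement of the event according to the coordinate $t$ in which the path first passes $\xi$. This gives
$$e^{-|b(\lambda)|}U(\lambda)=\mathbb Eu-\sum_t\int_0^\lambda e^{-|b(\lambda')|}\,\mathbb E_{\lambda'}u\bigl(V_t(b_t(\lambda')),v_{-t}\bigr)\,db_t(\lambda').$$
Thus $U$ is absolutely continuous, and almost everywhere
$$-U'=\sum_tb_t'\;\mathbb E_\lambda\bigl[u(V_t(b_t),v_{-t})-u(v)\bigr].$$

For a scalar $z>0$ and a price $\pi$, define
$$\phi_t(z,\pi)=(V_t(z)-\pi)_+-\mathbb E\bigl(V_t(\xi_t+z)-\pi\bigr)_+.$$
This is nonnegative and nonincreasing in $\pi$. BIR gives $U(\Lambda)\ge0$. Using (4) and dropping the times after $\lambda_{ty}$,
$$\mathbb Eu\ge U(0)-U(\Lambda)\ge\sum_t\int dy\int_0^{\lambda_{ty}}\mathbb E_\lambda\,\phi_t(b_t(\lambda),\pi_{ty})\,db_t(\lambda).\tag{5}$$

*Step 2: the rent on one lot.* Fix a lot, and abbreviate $B=B_t(y)$, $r=r_t(y)$, $\pi=\pi_{ty}$ and $b^*=b_t(\lambda_{ty})$. Put
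$$c=B+r(1+1/b^*),\qquad\pi'=\max\{\pi,c\},\qquad\delta=\Pr(\pi>c).$$
By (1), $V_t(b^*)\le c$ and $\phi_t(z,c)\le r/z$. Hence $h=\phi_t(z,c)-\phi_t(z,\pi')$ satisfies $0\le h\le(r/z)\mathbf 1\{\pi>c\}$. Applying $\mathbb E_\lambda h\le e^\lambda\mathbb Eh$ gives
$$\mathbb E_\lambda\phi_t(z,\pi)\ge\mathbb E_\lambda\phi_t(z,\pi')\ge\mathbb E\phi_t(z,\pi')-(e^\lambda-1)\delta r/z.$$

For fixed $\pi'$, the function $z\mapsto\mathbb E(V_t(\xi_t+z)-\pi')_+$ is absolutely continuous, has derivative $-\phi_t(z,\pi')$, and vanishes at $b^*$. The lot's term in (5) is therefore at least
$$\mathbb E(v_t-\pi')_+-\delta rL_{ty}.$$

*Step 3: surplus less rent.* The lot's surplus in $N$ is at most $Y_t(y)\mathbf 1\{v_t\ge\pi\}$. Condition on $v_{-t}$ and subtract $(v_t-\pi')_+$.

- If $\pi\le c$, the remainder is at most $\min\{Y_t(y),c-B\}$, whose mean is $M_{ty}$.
- If $\pi>c$, the remainder is $(\pi-B)\mathbf 1\{v_t\ge\pi\}$, whose mean is at most $r$. It is zero if $\pi=\infty$.

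So the lot contributes at most $(1-\delta)M_{ty}+\delta r(1+L_{ty})$ to $N$. ∎

**Lemma 9.** *Let $Z_t\ge0$ be independent with $\Pr(Z_t>z)\le\zeta_t/z$, and let $\zeta=\sum_t\zeta_t>0$. For $\mu>0$, put $M=\sum_t\mathbb E\min\{Z_t,\zeta/\mu\}$. Charging $(M-2\zeta)_+$ for the value $\sum_tZ_t$ earns at least $(1-e^{-\mu})(M-2\zeta)$.*

*Proof.* Let $\tau=\zeta/\mu$ and $X_t=\min\{Z_t,\tau\}$. The tail bound gives $\mathbb EX_t^2\le2\tau\zeta_t$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\mathbb Ee^{-X_t/\tau}\le e^{(\zeta_t-\mathbb EX_t)/\tau}.$$
Markov's inequality now gives $\Pr(\sum_tX_t\le M-2\zeta)\le e^{-\zeta/\tau}=e^{-\mu}$. ∎

We also need a coarser estimate that ignores classes. Define
$$f_{at}(z)=\frac{\mathbb E\min\{Y_{at},\rho_ae^{-z}\}}{r_{at}},\qquad\Gamma^K=\sum_a\rho_a\,\mathbb Ef_{at}(\iota),$$
where $t\sim\nu_a$ in the $a$th term. By (2), $f_{at}$ is nonincreasing and 1-Lipschitz, and it tends to zero at infinity. An equivalent expression is
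$$\Gamma^K=\sum_{\sigma,a,t}\mathbb E\min\Bigl\{K_{\sigma t}Y_{at},\ \sum_{t'}K_{\sigma t'}r_{at'}\Bigr\}.$$

**Lemma 10.** *With $\varepsilon_T=5+\ln\ln(e+\ln T)$,*
$$\mathrm{Rev}^K\le\Gamma^K+4.32R,\qquad\Gamma^K\le3.6\,\mathrm{Rev}^K,\qquad|\mathrm{Rev}^K-\Gamma^K|\le\varepsilon_TR.$$

*Proof.* Apply Lemma 8 with $b_t(\lambda)=\lambda\nu_t$ and all times equal to one. Then $L_{ty}=\int_0^1(e^\lambda-1)\,d\lambda/\lambda<1.32$ and $\int M_{ty}\,dy\le r_t+\mathbb E\min\{Y_t,\rho\}$. Hence
$$N\le\sum_t\mathbb E\min\{Y_t,\rho\}+3.32\rho.$$
Apply this bound and Lemma 7 to the valuations $K_{\sigma t}v_{at}$, for which $Y_{at}$, $r_{at}$ and $R_t$ all scale by $K_{\sigma t}$. Summing over $\sigma$ gives the first inequality.

Now offer each advertiser a single pass covering all lots. For $\mu\ge1$, Lemma 9 and (2) give
$$\mathrm{Rev}^K\ge(1-e^{-\mu})\bigl(\Gamma^K-(2+\ln\mu)R\bigr).$$
Taking $\mu=1$ and using $R\le\mathrm{Rev}^K$ gives the second inequality.

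Finally, $\rho_ae^{-\iota}=r_{at}/\Pr(t\mid\sigma)$, so (2) gives $f_{at}(\iota)\le1-\ln\Pr(t\mid\sigma)$. Thus $\Gamma^K\le(1+\ln T)R$. Taking $\mu=\ln(e+\ln T)$ gives the third inequality. ∎

**Equal-revenue markets.** Given a law $\nu$ on segments, take one advertiser, one slot and $v_t=\nu_t\min\{1/Q_t,\bar v\}$. Let $\bar v$ exceed the reciprocal of every positive posterior probability under the policies being compared. Then $Y_t=v_t$ and $r_t=\nu_t$, so
$$R=1,\qquad\Gamma^K=1+H(t\mid\sigma).\tag{6}$$

## Web Appendix B: Proofs from Section 5

**Proof of Theorem 2.** Fix an advertiser and drop its index. For each nonempty class, put
$$\tau_k=\rho_k/\mu_k,\qquad G_k=\sum_t\mathbb E\min\{Y_{tk},\tau_k\}.$$

*Step 1: $N\le\sum_kG_k+5.6\rho$.* Let $\lambda_k=2^k$. Set $b_t(\lambda)=\lambda\nu_t$ on $[0,1]$. On $[\lambda_{k-1},\lambda_k]$, increase $b_t$ linearly by $2^{k-1}r_{tk}/\rho_k$, or keep it constant if class $k$ is empty. Give lots of class $k$ the time $\lambda_k$, and write $b_{tk}=b_t(\lambda_k)$.

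For such a lot, let $\ell=\ln(b_{tk}/\nu_t)\ge0$. The definition of $L_{ty}$ and inequality (2) give
$$1+L_{ty}\le2.32+(e^{\lambda_k}-1)\ell,\qquad M_{ty}/r_t(y)\ge D_t(y)-\ell.$$
If $k=0$, then $\ell=0$. If $k\ge1$, then $D_t(y)\ge e^{\mu_{k-1}}=e^{2\lambda_k}$. In that case $z\le e^{z-1}$ yields
$$1+L_{ty}-\frac{M_{ty}}{r_t(y)}\le2.32+e^{\lambda_k}(\ell-e^{\lambda_k})\le2.32+\eta_k\frac{b_{tk}}{\nu_t},$$
where $\eta_k=\exp(\lambda_k-e^{\lambda_k}-1)$.

Since $r_{tk}\le\rho\nu_t$, we have $\sum_tr_{tk}b_{tk}/\nu_t\le\rho\lambda_k$. Also $\sum_{k\ge1}\lambda_k\eta_k<0.01$. Lemma 8 therefore gives
$$N\le\sum_t\int M_{ty}\,dy+2.33\rho.$$

An integral of minima is at most the minimum of the integrals. So class $k$ contributes at most
$$\rho_k+\sum_t\mathbb E\min\{Y_{tk},\,r_{tk}/b_{tk}\}$$
to the sum on the right. For $k\ge1$ we have $r_{tk}/b_{tk}\le8\tau_k$, so by (2) this is at most $G_k+(1+\ln8)\rho_k$. For $k=0$ we have $r_{t0}/b_{t0}\le\rho$, so it is at most
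$$G_0+\rho_0+\rho_0\ln(4\rho/\rho_0)\le G_0+(1+\ln8)\rho_0+\rho/(2e).$$
Step 1 follows because $2.33+1+\ln8+1/(2e)<5.6$.

*Step 2: fee $k$ earns at least $G_k-(I_k+3.4)\rho_k$.* Let $t$ have law $r_{tk}/\rho_k$, with signal law $P$ and information density $\iota$. After signal $\sigma$, apply Lemma 9 with $Z_t=K_{\sigma t}Y_{tk}$, $\zeta=\rho_kP(\sigma)$ and $\mu=\mu_k$. By (2) and (3), the resulting quantities $M_\sigma$ satisfy
$$\sum_\sigma M_\sigma=\sum_{\sigma,t}K_{\sigma t}\,\mathbb E\min\{Y_{tk},\tau_ke^{-\iota(t,\sigma)}\}\ge G_k-\rho_k\mathbb E\iota_+\ge G_k-(I_k+1/e)\rho_k.$$
The fee thus earns at least $G_k-e^{-\mu_k}G_k-(I_k+2+1/e)\rho_k$.

It remains to bound $G_k$. On the event $Q_t\ge\nu_t$, inequality (1) gives $Y_t(y)/r_t(y)\le1/\nu_t$. The depth bound for class $k$ then gives $\mathbb E[Y_{tk}\mathbf 1\{Q_t\ge\nu_t\}]\le r_{tk}e^{\mu_k}$. The complementary event has probability $\nu_t$. Hence $G_k\le\rho_ke^{\mu_k}+\tau_k$, and so $e^{-\mu_k}G_k\le1.01\rho_k$. This proves Step 2.

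By Lemma 7, Proposition 1 and Step 1, $\mathrm{Rev}^{\rm null}\le\sum_{a,k}G_{ak}+6.6R$. Payments for lots are nonnegative, so summing Step 2 completes the proof. ∎

**Proof of Theorem 3.** The signal depends on $t$ only through $g(t)$, so $I_{ak}\le C(K)$. The upper bound follows from Theorem 2 and Proposition 1.

For the lower bound, let $\nu$ attain capacity. Take the equal-revenue market on $\Theta^n$ with law $\nu^n$. Let $W_j$ be its optimal revenue when $K$ is applied to the first $j$ coordinates. By (6) and Lemma 10, with $T=|\Theta|^n$,
$$W_0-W_n\ge nC(K)-2\varepsilon_T.$$

Each realization of the first $j-1$ signals rescales the valuations. This gives another market with independent valuations, in which we take the $j$th coordinate as the attribute. The full-disclosure revenues of these markets sum to one. Hence $W_{j-1}-W_j\le\mathrm{Cost}(K)$.

Summing over $j$ gives $\mathrm{Cost}(K)\ge C(K)-2\varepsilon_T/n$. Let $n\to\infty$. ∎

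**Proof of Theorem 4.** For the lower bound, take the equal-revenue market on $\Theta$ whose law attains $\kappa=\kappa(K)$. By (6) and Lemma 10,
$$\mathrm{Rev}^{\rm null}\ge\frac{1+H(\theta)}{3.6},\qquad\mathrm{Rev}^K\le5.32\bigl(1+H(\theta\mid\sigma)\bigr).$$
The claim follows because $3.6\times5.32<20$.

For the upper bound, fix an advertiser and draw $t$ from its law $\nu$. Put
$$\Phi_t(z)=\Pr(\iota\le z\mid t),\qquad z_t=\inf\{z\ge0:\kappa\Phi_t(z)\ge1\}.$$
Since $\iota\le\ln(1/\nu_t)$ and $\kappa\ge1$, we have $\nu_te^{z_t}\le1$. Since $0\le-f_t'\le1$,
$$f_t(0)-\kappa\,\mathbb E[f_t(\iota)\mid t]\le\int_0^\infty(-f_t')(1-\kappa\Phi_t)\,dz\le\int_0^{z_t}(1-\kappa\Phi_t)\,dz.$$
Moreover, $\int_0^{z_t}\Phi_t\,dz\ge\mathbb E[(z_t-\iota)_+-\iota_-\mid t]$. Averaging over $t$ and using (3),
$$\mathbb Ef_t(0)-\kappa\,\mathbb Ef_t(\iota)\le\mathbb Ez_t-\kappa\,\mathbb E(z_t-\iota)_++\kappa/e.\tag{7}$$

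We bound the right side by random coding. For $w\in\mathbb R_+^T$, let $\Psi(w)=\sum_tw_t(1+\ln(|w|/w_t))$. When $t\sim w/|w|$,
$$\Psi(w)=|w|\bigl(1+H(t)\bigr),\qquad\sum_\sigma\Psi\bigl((K_{\sigma t}w_t)_t\bigr)=|w|\bigl(1+H(t\mid\sigma)\bigr).$$
Replacing $g(t)$ by $t$ adds $H(t\mid g(t))$ to both entropies in the definition of $\kappa$, which cannot increase their ratio. So the first expression is at most $\kappa$ times the second.

Independently for each $t$, set $w_t=e^{-z_t}$ with probability $\nu_te^{z_t}$, and $w_t=0$ otherwise. Then $\mathbb Ew_t=\nu_t$, and Jensen's inequality gives
$$\mathbb E\Psi(w)=1+\mathbb Ez_t+\mathbb E\bigl[|w|\ln|w|\bigr]\ge1+\mathbb Ez_t.$$
Conditional on $w_t>0$, the mean of $\sum_{t'}K_{\sigma t'}w_{t'}$ is at most $K_{\sigma t}e^{-z_t}+P(\sigma)$. A second use of Jensen's inequality gives
$$\mathbb E\sum_\sigma\Psi\bigl((K_{\sigma t}w_t)_t\bigr)\le1+\mathbb E\ln(1+e^{z_t-\iota})\le1+\ln2+\mathbb E(z_t-\iota)_+.$$

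The right side of (7) is therefore at most $\kappa(1+\ln2+1/e)-1\le2.07\kappa-1$. Summing over advertisers gives $\Gamma^{\rm null}\le\kappa\Gamma^K+(2.07\kappa-1)R$. By Lemma 10,
$$\mathrm{Rev}^{\rm null}\le3.6\kappa\,\mathrm{Rev}^K+(2.07\kappa+3.32)R\le9\kappa\,\mathrm{Rev}^K.\qquad∎$$

**Proof of Theorem 5.** Here $\varepsilon_T=O(\sqrt n)$, so Lemma 10 lets us replace revenues by $\Gamma$. The lower bound follows from (6) with law $\nu^n$, where $\nu$ attains $\Delta$.

For the upper bound, fix an advertiser and let $t\sim\nu$, which is now an arbitrary law on $\Theta^n$. Draw the two signal vectors $\sigma,\sigma'$ independently given $t$, with information densities $\iota,\iota'$. We have $f_t(\iota)-f_t(\iota')\le(\iota'-\iota)_+$. It therefore suffices to prove
$$\mathbb E(\iota'-\iota)_+\le n\Delta+O(\sqrt n).$$

*Concentration.* Polyanskiy and Verdú (2014) use variance bounds of the following type. We use the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1). It states that a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever each $Z_j$ does not depend on the $j$th variable.

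Apply it conditionally on $t$, with $Z=\iota$ and with $Z_j$ the information density of $\sigma_{-j}$. Then
$$Z-Z_j=\ln K(\sigma_j\mid t_j)-\ln P(\sigma_j\mid\sigma_{-j}).$$
Because $q\ln^2q\le1$ on $[0,1]$, each logarithm has unconditional second moment at most the number of signals of $K$. With $d_t=\mathbb E[\iota\mid t]$, it follows that $\mathbb E|\iota-d_t|=O(\sqrt n)$. The same holds for $\iota'$ and $d'_t=\mathbb E[\iota'\mid t]$.

*Conditional means.* For any law of $t$, replacing one signal coordinate at a time gives
$$I(t;\sigma')-I(t;\sigma)=\sum_j\bigl[I(t_j;\sigma'_j\mid\sigma'_{<j},\sigma_{>j})-I(t_j;\sigma_j\mid\sigma'_{<j},\sigma_{>j})\bigr]\le n\Delta.$$

Let $E=\{t:d'_t>d_t\}$, and suppose $\nu(E)>0$. Let $\nu_E$ and $P_E$ be the laws of $t$ and $\sigma$ conditional on $E$. Then
$$\mathbb E[d_t\mid E]=I(\nu_E;K^n)+\mathrm{KL}(P_E\,\|\,P).$$
The divergence lies in $[0,\ln(1/\nu(E))]$, since $P_E\le P/\nu(E)$. The same statements hold for $d'_t$. Hence
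$$\mathbb E(d'_t-d_t)_+\le\nu(E)\bigl(n\Delta+\ln(1/\nu(E))\bigr)\le n\Delta+1/e.$$
This bound is trivial if $\nu(E)=0$. Adding the two concentration errors completes the proof. ∎

**Proof of Theorem 6.** *Part 1.* Fix an integer $q\ge2$. The segments are the triples $(\theta,l,j)\in\Theta\times[L]\times[q]$, with attribute $\theta$. Let $n(h)\ge1$ be the lexicographic rank of $h\in[q]^L$.

With probability $q^{-L-n(h)}$, the advertiser has type $h$. This type values segment $(\theta,l,j)$ at $q^{n(h)}c_{l\theta}\mathbf 1\{j=h_l\}$. With the remaining probability, all its valuations are zero.

Fix $w$, and write $F=F(w)$ and $W=\sum_lc_l\cdot w$. For each $h$, offer the bundle $\{(\theta,l,h_l):\theta\in\Theta,\ l\le L\}$ at price $q^{n(h)}F$. Type $h$ obtains utility $q^{n(h)}(W-F)\ge0$ from its own bundle. Any other bundle differs in some coordinate $l$, so it is worth at most this amount even before payment. Each type therefore buys its own bundle, and revenue is $F$.

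Conversely, let a mechanism give type $h$ the allocation $x^h$ at price $q^{n(h)}p_h$. The zero type pays at most zero, so revenue is at most the average of the $p_h$. BIR gives $p_h\le W$.

Choose $l^*$ with $c_{l^*}\cdot w=F$. Partition $[q]^L$ into lines of $q$ types that differ only in coordinate $l^*$. If $h'$ immediately precedes $h$ on a line, then $n(h')<n(h)$, and incentive compatibility gives
$$p_h\le\sum_{l,\theta}w_\theta c_{l\theta}\,(x^h-x^{h'})(\theta,l,h_l)+W/q.$$
Along the line, the terms with $l\ne l^*$ telescope to at most $W$. The terms with $l=l^*$ contribute at most $F$ per type. Including the first type, the line's total is at most $qF+3W$. Revenue is thus at most $F+3W/q$, and a large $q$ proves Part 1.

*Part 2.* Monotonicity and homogeneity give
$$\mathrm{Rev}(K_\sigma)\ge\min_\theta K(\sigma\mid\theta)\,\mathrm{Rev}^{\rm null}.$$
Summing over $\sigma$ gives the lower bound on the infimum. Part 1 with $F(w)=\min_\theta w_\theta$ shows that it is tight.

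If the Doeblin coefficient is below one, that market has $L=|\Theta|\ge2$, and its loss tends to a positive number as $q\to\infty$. Only $Lq$ of its segments have nonzero value, and a posted price earns at most $2q^{-L}$ on each. So $R\le2Lq^{1-L}\to0$, and $\mathrm{Cost}(K)=\infty$.

*Part 3.* Web Appendix A shows that garbling weakly raises revenue. Suppose instead that $K$ is not a garbling of $K'$. Blackwell's (1953) theorem gives a finite decision problem in which $K$ has strictly smaller Bayes risk. That is, there are vectors $c_l$ such that $F(w)=\min_lc_l\cdot w$ satisfies
$$\sum_\sigma F\bigl(K(\sigma\mid\cdot)\bigr)<\sum_{\sigma'}F\bigl(K'(\sigma'\mid\cdot)\bigr).$$
Adding a common constant to all entries makes the $c_l$ nonnegative and preserves this inequality. Part 1, with small $\varepsilon$, then gives a market in which $\mathrm{Rev}^K<\mathrm{Rev}^{K'}$. ∎
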